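# Optimal signal detection in particle physics beyond fixed parametric backgrounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A search for a new particle often compares the number of events in a signal region with a background interpolated from the sidebands. Chakravarti, Kania, Behnke, Kuusela and Wasserman proved that this counting experiment, carried out by censored maximum likelihood, efficiently estimates a positive signal strength when the background lies in a fixed parametric family. In practice, the family is a polynomial approximation of high degree. We show that efficiency persists, and extends to optimality of the test at zero signal, up to a sharp critical degree $\log n/(2g_*)$, above which uniformly consistent detection is impossible. We then drop the parametric assumption. For analytic backgrounds, the minimax rate of estimation and detection is $n^{-\omega_*/2}(\log n)^{-1/2}$. Here $g_*$ and $\omega_*$ are extreme values of a Green's function and a harmonic measure. An explicit weighted count attains this rate, while the censored polynomial fit generally loses a power of $n$. Finally, for every closed convex class of Lipschitz backgrounds bounded above and below, we construct a test that attains the minimax detection boundary with the exact constant.

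## 1 Introduction

A new particle produced at a collider would appear as an excess of events in a limited range of invariant mass, called the signal region. Known processes also populate this region, and their distribution cannot always be simulated reliably. Physicists therefore fit the background in the surrounding control region, interpolate it, and compare the prediction with the observed count.

Chakravarti et al. (2024, Lemmas 1 and 2) gave this procedure an optimality theory. They allow an arbitrary signal density inside the signal region and assume that the background is known or belongs to a fixed finite-dimensional family. They prove that the maximum likelihood estimator (MLE) that censors the signal region is semiparametrically efficient for a signal strength $\lambda\in(0,1)$. At $\lambda=0$, they prove that the associated test is asymptotically valid.

Three questions remain. Their experiments use polynomials of degrees 20 and 35, so how large may the degree be? What is achievable if the background is not a polynomial? And which test is best at $\lambda=0$, the boundary point at which a discovery is decided? Our contributions are the following.

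1. **Efficiency up to a Sharp Critical Degree:** The censored MLE remains efficient, and its test is locally optimal at $\lambda=0$, for all degrees below $(1-\delta)\log n/(2g_*)$. Above $(1+\delta)\log n/(2g_*)$, some signals of constant strength are undetectable by any method (Theorem 1).
2. **Minimax Rate for Analytic Backgrounds:** For this infinite-dimensional model, we find the rate including its logarithmic factor, and attain it by giving explicit weights to the control events (Theorem 2). No subcritical degree lets the censored MLE do so, unless the domain of analyticity has an exceptional shape (Proposition 1).
3. **Exact Optimality of Weighted Counting Experiments:** For convex background classes of any dimension, we give a uniformly valid test whose detection boundary is optimal up to a factor $1+o(1)$ (Theorem 3).

### 1.1 Related work

#### 1.1.1 Signal detection

**Parametric backgrounds:** The closest work is Chakravarti et al. (2024). Gambhir et al. (2026) weight events by a classifier of auxiliary variables and quantify the information lost by fitting a fixed polynomial background. Our weights depend on the mass alone, and their purpose is to cancel an unknown background.

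**Unknown backgrounds:** Banerjee and Algeri (2026) assume a known signal density, and use either a background-only sample or a sensitivity analysis. Yi et al. (2026) use an imperfect auxiliary background sample. We use neither a signal shape nor a second sample.

**Convex hypotheses:** Tests built from the closest pair of two convex sets are classical and nearly optimal (Birgé, 1984; Goldenshluger et al., 2015). Closest pairs in Rényi divergence give exponential bounds and error exponents (Gül, 2017; Vera-Sigüenza and Esposito, 2026), but need not be least favorable in finite samples (Gül, 2026). Exact results are known in Gaussian regression (Armstrong and Kolesár, 2018). Theorem 3 starts from the familiar moment inequalities for a closest pair. It adds a choice of Rényi order that makes them sharp at fixed error levels, and it identifies the least favorable signal.

#### 1.1.2 Extrapolation

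**Analytic continuation:** Power laws for continuation from noisy data are well known. Demanet and Townsend (2019) show that polynomial least squares is optimal, up to logarithms, for extrapolating from one interval within a Bernstein ellipse; see also Grabovsky and Hovsepyan (2019). Proposition 1 shows that the censored polynomial fit has no such optimality between two sidebands. Our weights come from the Carleman–Goluzin–Krylov formula (Aizenberg, 1993). The period correction in Appendix A follows the theory of extremal polynomials on several intervals (Widom, 1969).

**Statistical rates:** Ibragimov (2006) estimates entire densities from censored samples, and Daskalakis et al. (2021) extrapolate smooth log-densities. Polyanskiy and Wu (2019) obtain rates for linear functionals by complex analysis. Lu (2026) obtains a harmonic-measure exponent in high-dimensional regression, using a hyperbolic-cosine symmetrization like the one in Lemma 2(c). To our knowledge, the results below are new for the signal detection model.

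## 2 Methods

Let $\Omega=[0,1]$. The signal region $S$ is an open interval with closure in $(0,1)$, and $C=\Omega\setminus S$ is the control region. We observe
$$
M_1,\dots,M_n\overset{iid}{\sim}f=(1-\lambda)b+\lambda s,\qquad \int_S s=1, \tag{1}
$$
where the signal density $s$ is otherwise arbitrary. We write $F$ for the law of $f$ and $F_n$ for the empirical law. The standard normal distribution function is $\Phi$, and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$.

For a background class $\mathcal B$, let $\mathcal F(r)$ be the set of mixtures (1) with $b\in\mathcal B$ and $\lambda\in[r,1]$. Fix $\alpha,\beta\in(0,1/2)$. The *detection boundary* $r_n^*(\mathcal B)$ is the infimum of those $r$ for which some test has size at most $\alpha$ on $\mathcal B$ and power at least $1-\beta$ on $\mathcal F(r)$.

We fix $0<\underline L<1<L$ and $\delta\in(0,1)$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on these numbers, on $\alpha,\beta,S$, and on the domain $D$ of Section 2.2.

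### 2.1 Polynomial backgrounds of growing degree

Let $\mathcal P_K$ be the real polynomials of degree at most $K$. Let $\mathcal B_K$ be the densities in $\mathcal P_K$ with $\underline L\le b\le L$ on $\Omega$. In terms of $u=(1-\lambda)b$, the censored MLE is
$$
\hat u=\arg\max_u\Big\{F_n(S)\log\Big(1-\int_Cu\Big)+\int_C\log u\,dF_n\Big\},\qquad \hat\lambda=1-\int_\Omega\hat u . \tag{2}
$$
The maximum is over $u\in\mathcal P_K$ that are positive on $\Omega$ and have $\int_Cu<1$. We allow $\hat\lambda$ to be negative.

Define $k\in\mathcal P_K$ by
$$
\int_C\frac{kp}{u}=\int_Sp\quad\text{for all }p\in\mathcal P_K,
$$
and set
$$
w=1_S-\frac ku1_C,\qquad \tau^2=F(S)+\int_Sk-\lambda^2 . \tag{3}
$$
Let $\hat\tau$ be obtained by substituting $F_n,\hat u,\hat\lambda$. The *censored test* rejects when $\sqrt n\hat\lambda/\hat\tau>z_{1-\alpha}$.

Let $g$ be the Green's function of the complement of $C$ in the Riemann sphere, with pole at infinity. Put
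$$
g_*=\max_Sg,\qquad K_c=\frac{\log n}{2g_*}.
$$

**Theorem 1.** *Let $K=K_n\ge1$. In (i)–(iii), let $f_n$ be any sequence of mixtures (1) with $b_n\in\mathcal B_K$ and $\lambda_n\in[0,1-\delta]$, and compute $w$ and $\tau$ at $f_n$.*

*(i) Uniformly in $K$ and $f_n$, $\tau\asymp e^{Kg_*}/\sqrt K$.*

*(ii) If $K\le(1-\delta)K_c$, then $\sqrt n(\hat\lambda-\lambda_n)/\tau\overset d\to\mathcal N(0,1)$ and $\hat\tau/\tau\to1$ in probability. Hence the censored test has asymptotic level $\alpha$ uniformly over $\mathcal B_K$, and its power tends to $\Phi(a-z_{1-\alpha})$ whenever $\sqrt n\lambda_n/\tau\to a$.*

*(iii) In the same range of $K$, the estimator and the test are optimal. For each $a\ge0$ and all large $n$,*
$$
f_{n,a}=f_n\Big(1+\frac{a(w-\lambda_n)}{\tau\sqrt n}\Big)
$$
*is a mixture (1) with strength $\lambda_n+a\tau/\sqrt n$, whose background lies in $\mathcal P_K$ and is uniformly within $o(1)$ of $b_n$. Moreover:*

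- *Call an estimator $T_n$ regular if $\sqrt n(T_n-\lambda_n)/\tau-a$ has a limit law under $f_{n,a}$ that does not depend on $a\ge 0$. Every such law has variance at least 1, and $\hat\lambda$ is regular with variance 1.*
- *Every test with rejection probability at most $\alpha+o(1)$ under $f_n$ has power at most $\Phi(a-z_{1-\alpha})+o(1)$ at $f_{n,a}$. When $\lambda_n=0$, the censored test attains this bound.*

*(iv) If $K\ge(1+\delta)K_c$, there is a constant $r_0>0$ such that every test of level $\alpha$ on $\mathcal B_K$ has worst-case power at most $\alpha+o(1)$ on $\mathcal F(r_0)$. No estimator of $\lambda$ is uniformly consistent.*

For fixed $K$ and $\lambda\in(0,1)$, parts (ii) and (iii) recover the efficiency result of Chakravarti et al. for polynomial backgrounds. The case $\lambda=0$ needs an additional fact. Efficiency calculations perturb the signal in both directions, but at $\lambda=0$ events can only be added. We show that $k>0$ on $S$, so the least favorable perturbation is a true signal. The proof is in Appendix B.

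### 2.2 Analytic backgrounds

A finite number of bounded derivatives does not identify $\lambda$, because a small smooth bump inside $S$ could belong to either component. Analyticity restores identifiability.

Let $D\subsetneq\mathbb C$ be a simply connected domain that contains $\Omega$ and is symmetric about the real axis. Let $\mathcal B(D)$ be the densities $b\ge\underline L$ on $\Omega$ that extend holomorphically to $D$ with $|b|\le L$. Let $\omega$ be the harmonic measure of $C$ in $D\setminus C$. That is, $\omega(z)$ is the probability that planar Brownian motion started at $z$ hits $C$ before leaving $D$. Put
$$
\omega_*=\min_S\omega\in(0,1),\qquad \psi_n=\frac{n^{-\omega_*/2}}{\sqrt{\log n}} .
$$

Let $\varphi$ map $D$ conformally onto the unit disc $\mathbb D$, with $\varphi(1/2)=0$ and $\varphi'(1/2)>0$. By symmetry, $\varphi$ is real and increasing on $\Omega$. Appendix A constructs a holomorphic function $H$ on $D\setminus C$ that is positive on $S$, has modulus one on $C$, and satisfies $|H|\asymp n^{(1-\omega)/2}$. We give weight $w_n=1$ to events in $S$, and weight
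$$
w_n(y)=-\frac{\varphi'(y)\operatorname{Im}H(y+i0)}{\pi}\int_S\frac{H(x)}{\varphi(x)-\varphi(y)}\,dx \tag{4}
$$
to events at $y\in C$. The estimator is the weighted count $\tilde\lambda=n^{-1}\sum_iw_n(M_i)$.

**Theorem 2.** *For the class $\mathcal B(D)$ and all large $n$,*
$$
\inf_{T_n}\sup_{\lambda,b,s}\big\{\mathbb E(T_n-\lambda)^2\big\}^{1/2}\asymp\psi_n,\qquad r_n^*(\mathcal B(D))\asymp\psi_n .
$$
*The first rate is attained by $\tilde\lambda$. The second is attained by a test that thresholds $\tilde\lambda$ and has level $\alpha$ in finite samples.*

One might hope to reach $\psi_n$ by tuning the degree in (2). The next result shows that this generally fails.

**Proposition 1.** *Suppose also that $D$ is a bounded Jordan domain. Put $g_D=\min_{\partial D}g$ and $\omega_{\rm p}=(1-g_*/g_D)_+$. For all deterministic degrees $1\le K_n\le(1-\delta)K_c$ and every $\varepsilon>0$, there are $b_n\in\mathcal B(D)$ such that, with no signal present,*
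$$
\liminf_n\ \mathbb P_{b_n}\big(|\hat\lambda|\ge n^{-\omega_{\rm p}/2-\varepsilon}\big)>0 .
$$
*Moreover, $\omega_{\rm p}<\omega_*$ unless $g$ is constant on $\partial D$. In particular, $\omega_{\rm p}<\omega_*$ for every ellipse with foci $0$ and $1$.*

Both proofs are in Appendix C.

### 2.3 Exactly optimal tests for convex background classes

We now turn from rates to constants. Let $\mathcal B$ be a convex, uniformly closed class of $\Lambda$-Lipschitz densities with values in $[\underline L,L]$. The class may depend on $n$, provided that $1\le\Lambda=o(n)$. Examples are $\mathcal B(D)$ and, by Markov's inequality for polynomials, $\mathcal B_K$ with $K=o(\sqrt n)$. One may also impose monotonicity or nonnegative Bernstein coefficients, and the true background may lie on the boundary of these constraints.

Write $z_0=z_{1-\alpha}$ and $z_1=z_{1-\beta}$, and define
$$
\theta=\frac{z_0}{z_0+z_1},\qquad d(r)=\inf_{b\in\mathcal B,\ f\in\mathcal F(r)}\Big\{1-\int b^{1-\theta}f^\theta\Big\}. \tag{5}
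$$
This is a convex program that does not involve the data.

**Theorem 3.** *For all large $n$, the equation $d(r_n)=z_0z_1/(2n)$ has a unique solution. At $r_n$, the infimum in (5) is attained by a pair $(b_*,f_*)$ with*
$$
f_*=u_*\ \text{ on }C,\qquad f_*=\max(u_*,c_*b_*)\ \text{ on }S, \tag{6}
$$
*where $u_*$ is the background component of $f_*$ and $c_*>0$ is a constant. Let $\ell=\log(f_*/b_*)$, and let the test $\Psi$ reject when*
$$
\sum_{i=1}^n\ell(M_i)>\frac{z_0^2-z_1^2}2 .
$$
*With $\epsilon_n=(\Lambda/n)^{2/9}$, the following hold.*

*(i) $\Psi$ has size at most $\alpha+O(\epsilon_n)$ on $\mathcal B$ and power at least $1-\beta-O(\epsilon_n)$ on $\mathcal F(r_n)$.*

*(ii) Every test of level $\alpha$ on $\mathcal B$ has power at most $1-\beta+O(\epsilon_n)$ at $f_*$.*

*(iii) $r_n^*(\mathcal B)/r_n\to1$.*

By (6), the optimal test gives the same weight $\log c_*$ to all events in the signal region, except where $u_*/b_*$ exceeds $c_*$. For a known background, $\ell$ takes two values and $\Psi$ is the usual counting test. The proof is in Appendix D.

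## 3 Example

Let $S$ be centered at $1/2$ with width $v$. The map $x\mapsto(2x-1)^2$ sends $C$ to the single interval $[v^2,1]$, which gives
$$
g_*=\frac12\log\frac{1+v}{1-v},\qquad \tau^2\asymp\frac1K\Big(\frac{1+v}{1-v}\Big)^K .
$$
For $v=0.2$, the efficient variance grows like $1.5^K/K$. At the sample size $n=20000$ used by Chakravarti et al., this width gives $K_c\approx24$. Their signal regions and coefficient constraints differ from this example, but the critical degree is of the same size as the degrees used in practice.

## 4 Discussion

The censored counting experiment is optimal for polynomial backgrounds, including at zero signal, essentially as long as any method is consistent. When the polynomial only approximates the background, different weights on the control events can gain a power of $n$.

Some questions remain open. Theorem 1 does not describe the window $K/K_c\to1$. Proposition 1 does not cover data-driven degrees or constrained Bernstein coefficients. Theorems 2 and 3 require the background class to be specified in advance. Finally, as in Chakravarti et al., we treat any classifier and decorrelation map as fixed, so model (1) describes the events that pass the cut.

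---

# Supplementary material

## A Tools from potential theory

Let $E=E_1\cup E_2$ be a union of two disjoint, nondegenerate, compact real intervals, and let $I$ be the open gap between them. Constants may depend on $E$. We use standard facts on Green's functions and harmonic measure from Ransford (1995).

On the complement of $E$ in the Riemann sphere, let $G(\cdot,p)$ be the Green's function with pole $p$, and let $\nu_j(p)$ be the harmonic measure of $E_j$. Then $\nu_1+\nu_2=1$, and the flux of $G(\cdot,p)$ across a small loop around $E_j$ is $2\pi\nu_j(p)$. Put $g_E=G(\cdot,\infty)$. If $E\subset(-1,1)$, let $\omega_E$ be the harmonic measure of $E$ in $\mathbb D\setminus E$. Thus $g=g_C$ and $\omega=\omega_{\varphi(C)}\circ\varphi$.

**Lemma 1.** *On $I$, $g_E$ has a unique maximizer and $\omega_E$ has a unique minimizer. For $t\ge1$ and $j\in\{0,1/2\}$,*
$$
\int_I\frac{e^{tg_E(x)}dx}{\operatorname{dist}(x,E)^j}\asymp\frac{e^{t\max_Ig_E}}{\sqrt t},\qquad
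\int_I\frac{e^{-t\omega_E(x)}dx}{\operatorname{dist}(x,E)^j}\asymp\frac{e^{-t\min_I\omega_E}}{\sqrt t}.
$$

*Proof.* Up to an additive constant, $g_E(x)=\int\log|x-y|\,d\mu(y)$, where $\mu$ is the equilibrium measure of $E$. Hence $g_E''<0$ on $I$. Also, $g_E$ vanishes at both ends of $I$.

Extended by 1 on $E$, the function $\omega_E$ is the Green potential in $\mathbb D$ of a nonzero positive measure on $E$. In the coordinate $x=\tanh\xi$, this reads
$$
\omega_E(\tanh\xi)=\int\log|\coth(\xi-\xi')|\,d\mu'(\xi').
$$
The second derivative of $\log|\coth\xi|$ is $4\cosh(2\xi)/\sinh^2(2\xi)>0$. Also, $\omega_E$ equals 1 at both ends of $I$.

Both extrema are therefore unique, interior and nondegenerate. The factor $\operatorname{dist}(x,E)^{-j}$ is integrable, and is continuous and positive on $I$. Laplace's method gives the claim. ∎

Call $H$ *admissible* on $V\in\{\mathbb C,\mathbb D\}$ if it is meromorphic and zero-free on $V\setminus E$, satisfies $H(\bar z)=\overline{H(z)}$, is finite and positive on $I$, and has $|H(z)|\to1$ as $z\to E$.

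**Lemma 2.** *The following hold with constants independent of $J$, $t$ and $K$.*

*(a) For each integer $J\ge0$, there is an admissible $H_J$ on $\mathbb C$ with $|H_J|\ge e^{Jg_E}$ everywhere and $H_J\asymp e^{Jg_E}$ on $I$.*

*(b) If $E\subset(-1,1)$ and $t\ge0$, there is an admissible $H$ on $\mathbb D$ with $|H|\asymp e^{t(1-\omega_E)}$.*

*(c) For admissible $H$, the function $Q=(H+1/H)/2$ extends holomorphically across $E$. It is real with $|Q|\le1$ on $E$, and $Q\ge H/2$ on $I$.*

*(d) For each $K\ge1$, there is $q_K\in\mathcal P_K$ with $|q_K|\le2$ on $E$ and $q_K\gtrsim e^{Kg_E}$ on $I$.*

*Proof.* Suppose that $U$ is symmetric under conjugation, tends to 0 at $E$, and is harmonic on $V\setminus E$, apart from positive logarithmic poles of integer order outside the convex hull of $E$. Suppose also that its fluxes around $E_1$ and $E_2$ lie in $2\pi\mathbb Z$. With $\tilde U$ a harmonic conjugate, $H=\exp(U+i\tilde U)$ is then single-valued. Normalize it to be positive at one point of $I$. The function $\overline{H(\bar z)}$ has the same modulus and agrees with $H$ at that point, so it equals $H$. Being real and zero-free on $I$, $H$ is positive there. Thus $H$ is admissible.

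On the arc of $\mathbb R\cup\{\infty\}$ outside the convex hull of $E$, the function $\nu_1$ is real-analytic, with limits 0 and 1 at the two ends. It therefore takes every value in $(0,1)$ and is constant on no subarc.

(a) If $J\nu_1(\infty)$ is an integer, take $U=Jg_E$. Otherwise, choose $p$ on this arc with $J\nu_1(\infty)+\nu_1(p)\in\mathbb Z$, and take $U=Jg_E+G(\cdot,p)$. Both fluxes lie in $2\pi\mathbb Z$, because $\nu_1+\nu_2=1$.

It remains to bound $G(x,p)$ for $x\in I$, uniformly in $p$. It is at most the Green's function of the complement of $E_1$ alone. By the Joukowski map, the latter is bounded when $x$ and $p$ stay a fixed spherical distance apart, as they do here.

(b) Fix real points $p_1,p_2$ outside $\overline{\mathbb D}$ with $\nu_1(p_1)\ne\nu_1(p_2)$. The two vectors $(\nu_1(p_i),\nu_2(p_i))$ are linearly independent. Each flux of $t(1-\omega_E)$ is within $2\pi$ of $2\pi\mathbb Z$. Hence there are $a_1,a_2$, bounded uniformly in $t$, such that
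$$
U=t(1-\omega_E)+a_1G(\cdot,p_1)+a_2G(\cdot,p_2)
$$
has both fluxes in $2\pi\mathbb Z$. The last two terms are bounded on $\mathbb D$.

(c) We have $2\operatorname{Im}Q=(|H|-1/|H|)\sin\arg H$. This tends to 0 at $E$ and vanishes at nearby real points outside $E$. The Schwarz reflection principle gives the extension. The bounds follow from $|H|\to1$ at $E$ and $H>0$ on $I$.

(d) Apply (c) to $H_{K-1}$. The resulting $Q$ is rational, with a pole of order $K-1$ at infinity and at most one further pole, at $p$. If $p$ is absent or infinite, take $q_K=Q$. Otherwise take $q_K(z)=Q(z)(z-p)/(x_0-p)$, where $x_0$ is the midpoint of the convex hull of $E$. The extra factor lies in $(0,2)$ on the hull, and it is bounded away from zero on $I$ uniformly in $p$. ∎

**Lemma 3 (Carleman's formula).** *Let $H$ be admissible on $V$ and let $h$ be holomorphic on $V$. If the circle $|\zeta|=R$ lies in $V$ and surrounds $E$, then for $x\in I$,*
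$$
h(x)=\frac{H(x)}\pi\int_E\frac{h(y)\operatorname{Im}H(y+i0)}{x-y}\,dy+\frac{H(x)}{2\pi i}\oint_{|\zeta|=R}\frac{h(\zeta)\,d\zeta}{H(\zeta)(\zeta-x)} .
$$

*Proof.* Apply Cauchy's formula to $h/H$ and shrink the inner contours to $E$. The function $1/H$ is bounded near $E$, so its boundary values exist almost everywhere and dominated convergence applies. These values have modulus one and are conjugate on the two sides of $E$. Hence $1/H(y+i0)-1/H(y-i0)=-2i\operatorname{Im}H(y+i0)$. ∎

Both impossibility results use the following two-point construction.

**Lemma 4.** *Let $h$ be real, with $|h|\le1/4$ on $\Omega$, $h\ge0$ on $S$, and $|h|\le\eta$ on $C$. Put $m=\int_Sh$ and*
$$
b_h=\frac{1+h}{\int_\Omega(1+h)},\qquad f_h=\frac{1+h1_S}{1+m}.
$$
*Then $f_h$ is a mixture (1) with uniform background and strength $m/(1+m)$. The total variation distance between $n$ observations from $b_h$ and from $f_h$ is $O(\sqrt n\,\eta)$.*

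*Proof.* Take $s=h1_S/m$ if $m>0$. The numerators of $b_h$ and $f_h$ differ by at most $\eta$, and so do the denominators. Both densities are bounded below, so their squared Hellinger distance is $O(\eta^2)$. This quantity is subadditive over products. ∎

## B Polynomial backgrounds

Nikolskii's inequality on each sideband gives $\sup_C|p|\lesssim K\|p\|_{L^2(C)}$ for $p\in\mathcal P_K$. The Bernstein–Walsh inequality gives $|p(z)|\le e^{Kg(z)}\sup_C|p|$. Together,
$$
|p(z)|\lesssim Ke^{Kg(z)}\|p\|_{L^2(C)},\qquad z\in\mathbb C . \tag{7}
$$
For $u\asymp1$ on $C$, write $\langle p,q\rangle=\int_Cpq/u$. The associated norm $\|\cdot\|$ is equivalent to that of $L^2(C)$.

### B.1 Expansion of the censored MLE

Write $u=cu_1$ with $\int_Cu_1=1$. The objective in (2) and the concave function
$$
\mathcal L(u)=\int_C\log u\,dF_n-\int_Cu
$$
both equal $\int_C\log u_1\,dF_n$ plus a function of $c$ that is maximized at $c=F_n(C)$. When $0<F_n(C)<1$, they therefore have the same maximizers, and
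$$
\hat\lambda=F_n(S)-\int_S\hat u . \tag{8}
$$

**Lemma 5.** *Let $1\le K=O(\log n)$, and let $u\in\mathcal P_K$ satisfy $u\asymp1$ on $C$. Suppose that the data density equals $u+\rho$ on $C$, where $\sup_C|\rho|\lesssim n^{-c}$ for some $c>0$. Define $Z\in\mathcal P_K$ by*
$$
\langle Z,p\rangle=\int_C\frac pu\,dF_n-\int_Cp,\qquad p\in\mathcal P_K .
$$
*Then $\langle\mathbb EZ,p\rangle=\langle\rho,p\rangle$ and $\mathbb E\|Z-\mathbb EZ\|^2\lesssim K/n$. There is $c'>0$ such that, with probability tending to one, $\mathcal L$ has a unique maximizer $\tilde u$ among elements of $\mathcal P_K$ positive on $C$, and*
$$
\|\tilde u-u-Z\|\lesssim n^{-c'}\|Z\| .
$$

*Proof.* Take an orthonormal basis $p_0,\dots,p_K$. Each coordinate of $Z$ has variance $O(1/n)$, which gives the moment claims. In particular, $\|Z\|$ is at most a negative power of $n$ with probability tending to one.

The gradient of $\mathcal L$ at $u$ is $Z$. Its negative Hessian at $u+p$ is the quadratic form $q\mapsto\int_Cq^2(u+p)^{-2}dF_n$. At $p=0$, its expectation is within $O(n^{-c})$ of the identity in operator norm. By (7), $\sum_jp_j^2\lesssim K^2$ on $C$, so its mean squared Frobenius deviation is $O(K^4/n)$. On the ball $\|p\|\le3\|Z\|$, (7) also gives $(u+p)/u=1+O(K\|Z\|)$ on $C$.

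Thus, with probability tending to one, the negative Hessian is within $O(n^{-c'})$ of the identity throughout the ball. If $Z=0$, the conclusion is immediate. Otherwise, Taylor's formula gives $\mathcal L(u+p)<\mathcal L(u)$ on the boundary of the ball. There is therefore a strict local maximum inside, which is the unique global maximum by concavity. The first-order condition at this point gives the expansion. ∎

### B.2 Positivity of the least favorable signal

**Lemma 6.** *The polynomial $k$ is positive on $S$.*

*Proof.* Let $\kappa_y\in\mathcal P_K$ be the reproducing kernel, so that $\langle\kappa_y,p\rangle=p(y)$. Then $k=\int_S\kappa_y\,dy$. Fix $y\in S$, and note that $\kappa_y(y)=\|\kappa_y\|^2>0$.

Suppose that $\kappa_y(x_0)=0$ for some $x_0\in S$. Write $\kappa_y(x)=(x-x_0)q(x)$ and take $p(x)=(x-y)q(x)$. Then
$$
0=p(y)=\int_C\frac{(x-x_0)(x-y)q(x)^2}{u(x)}\,dx .
$$
The integral is positive, because $x_0$ and $y$ lie on the same side of every $x\in C$. This contradiction shows that $\kappa_y>0$ on $S$. ∎

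### B.3 Proof of Theorem 1

We drop the index $n$ from $f_n$ and $\lambda_n$.

**Part (i).** We have $\int_Sk=\|k\|^2$ and $0\le F(S)-\lambda^2\le1$. It therefore suffices to find the order of
$$
\|k\|=\sup\Big\{\int_Sp:\ p\in\mathcal P_K,\ \|p\|\le1\Big\}. \tag{9}
$$
Lemmas 2(d) and 1 give $\|k\|\gtrsim\int_Sq_K\gtrsim e^{Kg_*}/\sqrt K$.

For the converse, apply Lemma 3 to $p\in\mathcal P_K$ and $H_{K+1}$. The circle integral vanishes as $R\to\infty$, because $p/H_{K+1}=O(1/|z|)$. By Cauchy–Schwarz,
$$
|p(x)|\lesssim e^{Kg(x)}\operatorname{dist}(x,C)^{-1/2}\|p\|,\qquad x\in S.
$$
Integrating and applying Lemma 1 gives the matching upper bound. In particular, $\tau\asymp\|k\|\gtrsim1$.

**Part (ii).** Since $\int_Ck=\langle k,u\rangle=\int_Su=F(S)-\lambda$, the variable $w(M)$ has mean $\lambda$ and variance $\tau^2$. By (7), $|w-\lambda|\lesssim K\tau$.

Apply Lemma 5 with $\rho=0$. By (7) and $K\le(1-\delta)K_c$,
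$$
\sup_\Omega|\tilde u-u|=O_P\big(K^{3/2}e^{Kg_*}/\sqrt n\big)=o_P(1).
$$
With probability tending to one, $\tilde u$ is therefore positive on $\Omega$ and equals $\hat u$. By (8),
$$
\hat\lambda-\lambda=(F_n-F)(S)-\langle k,\hat u-u\rangle=\int w\,d(F_n-F)+o_P(\tau/\sqrt n).
$$
Lindeberg's theorem gives the normal limit.

Since $\hat u/u\to1$ uniformly, (9) shows that the plug-in version of $\|k\|$ is ratio-consistent. The other terms of $\tau^2$ are estimated consistently, because $\tau/\sqrt n\to0$. Hence $\hat\tau/\tau\to1$. These limits hold along every sequence of mixtures, which gives uniform validity.

**Part (iii).** Put $\varepsilon=a\tau/\sqrt n$ and $u_\varepsilon=u-\varepsilon(k+\lambda u)/\tau^2$. By (7),
$$
\sup_\Omega|u_\varepsilon-u|\lesssim aKe^{Kg_*}/\sqrt n\to0 .
$$
Direct substitution shows that $f_{n,a}=u_\varepsilon$ on $C$, while on $S$,
$$
f_{n,a}-u_\varepsilon=\lambda s\Big(1+\frac{\varepsilon(1-\lambda)}{\tau^2}\Big)+\frac{\varepsilon(u+k)}{\tau^2}.
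$$
This is nonnegative by Lemma 6, and its integral is $\lambda+\varepsilon$ by (3). So $f_{n,a}$ is a mixture of the stated form.

By (3) and (9), its value of $\tau$ is asymptotically equivalent to that of $f$. Part (ii), applied with slightly relaxed constants $\underline L,L,\delta$, shows that $\hat\lambda$ is regular and that the censored test has the stated power.

For the lower bounds, let $\xi_i=(w(M_i)-\lambda)/\tau$. Under $f$, these have mean 0, variance 1 and $|\xi_i|\lesssim K$. Hence
$$
\sum_i\log\big(1+a\xi_i/\sqrt n\big)=\frac a{\sqrt n}\sum_i\xi_i-\frac{a^2}2+o_P(1)\ \overset d\to\ aX-\frac{a^2}2,\qquad X\sim\mathcal N(0,1).
$$
The power bound follows from the Neyman–Pearson lemma and Le Cam's third lemma (van der Vaart, 1998, Chapter 6).

Now let $T_n$ be regular, with a limit $Y$ of finite variance. Pass to a subsequence along which the convergence to $(X,Y)$ is joint. The third lemma and regularity give $\mathbb E[Ye^{aX-a^2/2}]=\mathbb EY+a$. By Cauchy–Schwarz, $a^2\le(e^{a^2}-1)\operatorname{Var}Y$. Letting $a\downarrow0$ gives $\operatorname{Var}Y\ge1$.

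**Part (iv).** Let $E$ be the closed $\gamma$-neighborhood of $C$ in $\mathbb R$, with gap $I$. As $\gamma\downarrow0$, $g_E$ increases to $g$ on $S$. Fix $\gamma>0$ such that $(1+\delta)\max_Ig_E>g_*$.

Let $J=\lfloor(1+\delta)K_c/2\rfloor$ and take $q_J$ from Lemma 2(d). By Lemma 1, $N=\int_Iq_J^2$ satisfies $N/\sqrt n\to\infty$. For a small constant $a>0$, define
$$
h(x)=\frac aN\int_{-\gamma}^{\gamma}q_J(x+y)^2\,dy .
$$
This is a nonnegative polynomial of degree at most $2J\le K$. Since $|q_J|\le2$ on $E$,
$$
\sup_Ch=o(n^{-1/2}),\qquad \sup_\Omega h\le a+o(1),\qquad \int_Sh\ge2a\gamma .
$$
The last bound holds because $I\subset S+y$ for $|y|\le\gamma$. For small $a$, the density $b_h$ of Lemma 4 lies in $\mathcal B_K$, and $f_h\in\mathcal F(a\gamma)$. The total variation distance between the two samples tends to zero, which proves both claims. ∎

## C Analytic backgrounds

### C.1 Proof of Theorem 2

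Apply Lemma 2(b) with $E=\varphi(C)$ and $t=\frac12\log n$. Composing with $\varphi$ gives the function $H$ in (4). Since $\varphi'\asymp1$ on $\Omega$, Lemma 1 yields
$$
\int_Sn^{-\omega(x)/2}\operatorname{dist}(x,C)^{-j}\,dx\asymp\psi_n,\qquad j\in\{0,1/2\}. \tag{10}
$$

**Upper bound.** Let $b\in\mathcal B(D)$. Apply Lemma 3 to $b\circ\varphi^{-1}$ and let $R\uparrow1$. On the circle, $\omega_E\to0$ uniformly, so the contour integral is $O(n^{-1/2})$. For $x\in S$, this gives
$$
b(x)=\frac{H(x)}\pi\int_C\frac{b(y)\varphi'(y)\operatorname{Im}H(y+i0)}{\varphi(x)-\varphi(y)}\,dy+O\big(n^{-\omega(x)/2}\big).
$$
Integrating over $S$ and using (10), we obtain $|\int_\Omega w_nb|\lesssim\psi_n$. Since $\int w_ns=1$, the bias of $\tilde\lambda$ is $O(\psi_n)$ for every signal.

By Minkowski's integral inequality and (10),
$$
\|w_n\|_{L^2(C)}\lesssim\int_SH(x)\operatorname{dist}(x,C)^{-1/2}dx\lesssim\sqrt n\,\psi_n .
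$$
Therefore $\operatorname{Var}\tilde\lambda\le(1+L\|w_n\|^2_{L^2(C)})/n\lesssim\psi_n^2$.

Let $A\psi_n$ be the resulting bound on the root mean squared error. By Markov's inequality, the test that rejects when $\tilde\lambda>A\psi_n/\sqrt\alpha$ has level $\alpha$. Its power is at least $1-\beta$ when $\lambda\ge A\psi_n(\alpha^{-1/2}+\beta^{-1/2})$.

**Lower bound.** Let $h=an^{-1/2}(H+1/H)/2$. By Lemma 2(c), $h$ is holomorphic on $D$ and real on $\Omega$, with
$$
\sup_D|h|\lesssim a,\qquad \sup_C|h|\le an^{-1/2},\qquad h\gtrsim an^{-\omega/2}\ \text{ on }S .
$$
For a small constant $a$, we have $b_h\in\mathcal B(D)$. By (10), $f_h$ has strength at least a constant multiple of $a\psi_n$. By Lemma 4, the two samples are at total variation distance $O(a)$.

Choose $a$ so that this distance is below $(1-\alpha-\beta)/2$. Then no test separates the two samples with errors $\alpha$ and $\beta$, and Le Cam's two-point inequality gives the estimation bound. ∎

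### C.2 Proof of Proposition 1

Constants may now depend on $\varepsilon$. Let $k,w,\tau$ be as in (3) for $u=1$ and $\lambda=0$. Along those $n$ for which $\tau/\sqrt n\ge n^{-\omega_{\rm p}/2-\varepsilon}$, take $b_n=1$ and apply Theorem 1(ii). We may therefore assume that
$$
\tau/\sqrt n<n^{-\omega_{\rm p}/2-\varepsilon}. \tag{11}
$$
By Theorem 1(i), $e^{Kg_*}\le n^{(1-\omega_{\rm p})/2}$ for large $n$. By the definition of $\omega_{\rm p}$, this implies
$$
e^{-K(g_D-g_*)_+}\ge n^{-\omega_{\rm p}/2}. \tag{12}
$$
Fix $0<\eta<\min(g_D,\varepsilon g_*/8)$, so that $K^3e^{2\eta K}\le n^{\varepsilon/8}$ for large $n$.

**Step 1: A function that is interpolated badly.** Put $N=\int_Sk=\int_Ck^2\asymp e^{2Kg_*}/K$. By Lemma 6, both $k1_S/N$ and $k^21_C/N$ are probability densities. Let $\mu_K$ be the signed measure given by their difference, $wk/N$.

By (7), $k/N\lesssim K^{3/2}e^{K(g-g_*)}$ on $S$. As $K\to\infty$, the first density therefore concentrates at the maximizer of $g$, while the second stays on $C$. Hence the weak closure of $\{\mu_K:K\ge1\}$ is compact and does not contain zero.

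Fix a closed disc $\Delta$ outside $\overline D$ on which $g\le g_D+\eta$. The Cauchy transform of a nonzero measure on $\Omega$ cannot vanish on all of $\Delta$. By compactness, for each $K$ there is $\zeta\in\Delta$ with $|\int(\zeta-x)^{-1}d\mu_K(x)|\gtrsim1$.

The weight $w$ annihilates $\mathcal P_K$, and $(k(\zeta)-k(x))/(\zeta-x)$ is a polynomial in $x$ of degree less than $K$. Thus
$$
k(\zeta)\int_\Omega\frac{w(x)}{\zeta-x}\,dx=N\int\frac{d\mu_K(x)}{\zeta-x}.
$$
Bound $|k(\zeta)|$ by (7). For $h$ equal to either the real or the imaginary part of $x\mapsto1/(\zeta-x)$, we get
$$
\Big|\int_\Omega wh\Big|\gtrsim K^{-3/2}e^{K(g_*-g_D-\eta)}. \tag{13}
$$
This $h$ extends holomorphically to $D$, with a bound independent of $K$.

**Step 2: Its polynomial projection.** The minimum principle gives $\{g<g_D\}\subset D$. By the Bernstein–Walsh approximation theorem (Ransford, 1995, Section 6.3), the uniform distance on $C$ from $h$ to $\mathcal P_j$ is $O(e^{-j(g_D-\eta)}\sup_D|h|)$. The degree-$j$ term of the orthogonal polynomial expansion of $h$ in $L^2(C)$ therefore has norm $O(e^{-j(g_D-\eta)})$.

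Let $p$ be the sum of the terms of degree at most $K$. Summing over terms and using (7),
$$
\|h-p\|_{L^2(C)}\lesssim e^{-K(g_D-\eta)},\qquad \sup_C|p|\lesssim1,\qquad \sup_\Omega|p|\lesssim K^2e^{K(g_*-g_D)_++K\eta}.
$$
Also $\int_S(h-p)=\int_\Omega wh$, since $w$ annihilates $p$ and $h-p$ is orthogonal to $k$ on $C$.

**Step 3: The bias of the censored MLE.** Put $a=n^{-\varepsilon/4}e^{-K(g_*-g_D)_+}$ and $m=\int_\Omega(1+ah)$, and define
$$
b_n=\frac{1+ah}m,\qquad u=\frac{1+ap}m,\qquad \rho=b_n-u .
$$
For large $n$, $b_n\in\mathcal B(D)$. Moreover, $u\to1$ uniformly on $\Omega$, while $u=1+O(a)$ and $\rho=O(a)$ on $C$. By (13) and (12),
$$
\Big|\int_S\rho\Big|\gtrsim B_n:=aK^{-3/2}e^{K(g_*-g_D-\eta)}\ge n^{-\omega_{\rm p}/2-\varepsilon/2}.
$$
Note also that $B_n\le n^{-\varepsilon/4}$.

Apply Lemma 5. For $q\in\mathcal P_K$, orthogonality gives $\langle\rho,q\rangle=\int_C\rho q(1/u-1)$. Hence $\|\mathbb EZ\|\lesssim a^2e^{-K(g_D-\eta)}$. By (7), (11) and the choice of $\eta$,
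$$
\sup_\Omega|\tilde u-u|=O_P\Big(Ka^2e^{K(g_*-g_D+\eta)}+\frac{K^2\tau}{\sqrt n}\Big)=o_P(B_n).
$$
Thus $\tilde u=\hat u$ with probability tending to one. By (8), $\hat\lambda=\int_S\rho+o_P(B_n)$, which proves the first claim.

**Step 4: Comparison of exponents.** The function $\omega+g/g_D-1$ is harmonic on $D\setminus C$, zero on $C$, and nonnegative on $\partial D$. If $g$ is not constant on $\partial D$, it is strictly positive on $S$. Evaluating it at the minimizer of $\omega$ gives $\omega_*>1-g_*/g_D$. Since $\omega_*>0$, we obtain $\omega_*>\omega_{\rm p}$.

Finally, the Green's function $g_\Omega$ of the complement of $\Omega$ is constant on each ellipse with foci 0 and 1. If $g$ were also constant on such an ellipse, the bounded harmonic function $g-g_\Omega$ would be constant outside it, and hence on $\mathbb C\setminus\Omega$. This is impossible, because $g-g_\Omega$ tends to 0 on $C$ and to $g_*>0$ at a point of $S$. ∎

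## D Convex background classes

The variance of the test statistic changes with the true distribution. The following lemma shows that a moment inequality controls the error probability whatever that variance is.

**Lemma 7.** *Fix $z>0$. Let $Y_1,\dots,Y_n$ be iid with $|Y_i|\le\eta\le1/2$ and $\mathbb Ee^{Y_i}\le1$. Then*
$$
\mathbb P\Big(\sum_iY_i\ge z^2/2\Big)\le1-\Phi(z)+O(\eta^{2/3}),
$$
*where the constant depends only on $z$.*

*Proof.* Put $v=n\operatorname{Var}Y_1$. For $|y|\le\eta$, we have $e^y\ge1+y+(1-\eta)y^2/2$. Hence $n\mathbb EY_1\le-(1-\eta)v/2$. On the event in question, the centered sum is at least
$$
\frac{z^2+(1-\eta)v}2\ge\max\Big\{\frac{z^2}2,\ z\sqrt{(1-\eta)v}\Big\}.
$$
If $v\le\eta^{2/3}$, Chebyshev's inequality bounds the probability by $4\eta^{2/3}/z^4$. Otherwise, the Berry–Esseen theorem bounds it by $1-\Phi(z\sqrt{1-\eta})+O(\eta/\sqrt v)$. ∎

### Proof of Theorem 3

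**Step 1: Existence of $r_n$.** A convex combination of elements of $\mathcal F(r)$ and $\mathcal F(r')$ lies in $\mathcal F(r'')$, where $r''$ is the same combination of $r$ and $r'$. The map $(x,y)\mapsto x^{1-\theta}y^\theta$ is concave. Hence $d$ is convex and nondecreasing, with $d(0)=0$, and so it is continuous on $[0,1)$.

The expression $(1-\theta)x+\theta y-x^{1-\theta}y^\theta$ is concave in $\theta$ and vanishes at $\theta=0,1$. Comparing with $\theta=1/2$ and integrating gives
$$
1-\int b^{1-\theta}f^\theta\ge\min(\theta,1-\theta)\int\big(\sqrt f-\sqrt b\big)^2 . \tag{14}
$$
At $r=1-\underline L|C|/2$, every pair in (5) has $\int_C(b-f)\ge\underline L|C|/2$, so $d(r)\gtrsim1$. Thus $r_n$ exists for large $n$. It is unique because $d$ is strictly increasing where it is positive.

**Step 2: The closest pair.** Fix $b,b'\in\mathcal B$ and $\lambda\ge r_n$, and put $u=(1-\lambda)b'$. Choose $c>0$ with $\int_S(cb-u)_+=\lambda$. Let $f=u$ on $C$ and $f=\max(u,cb)$ on $S$.

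Any other mixture $f'$ with background component $u$ satisfies, on $S$,
$$
b^{1-\theta}\big(f'^{\,\theta}-f^\theta\big)\le\theta(f/b)^{\theta-1}(f'-f)\le\theta c^{\theta-1}(f'-f).
$$
The second inequality holds because $f=u\le f'$ wherever $f/b>c$. The right side integrates to zero over $S$, so $f$ is optimal for the given $(b,b',\lambda)$.

We have $c\le1/(\underline L|S|)$, and $\mathcal B$ is compact by the Arzelà–Ascoli theorem. A minimizing sequence $(b,b',\lambda,c)$ therefore has a convergent subsequence. Its limit gives a pair of the form (6).

**Step 3: The weights are small.** The function $f_*-b_*$ is bounded, and it is $O(\Lambda)$-Lipschitz on $S$ and on each sideband. Let $\chi=\sup|f_*-b_*|$. Then $|f_*-b_*|\ge\chi/2$ on an interval of length $\gtrsim\chi/\Lambda$. By (14),
$$
\chi^3/\Lambda\lesssim\int(f_*-b_*)^2\lesssim d(r_n)\lesssim1/n .
$$
Hence $\sup|\ell|\lesssim\eta:=(\Lambda/n)^{1/3}$ for large $n$.

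**Step 4: Proof of (i).** Write $d_n=z_0z_1/(2n)$. Differentiate $\int b^{1-\theta}f^\theta$ at $(b_*,f_*)$ along the segment toward any $b\in\mathcal B$, and along the segment toward any $f\in\mathcal F(r_n)$. Concavity and monotone convergence justify the differentiation. Optimality gives
$$
\mathbb E_be^{\theta\ell}\le1-d_n,\qquad \mathbb E_fe^{-(1-\theta)\ell}\le1-d_n .
$$
Lemma 7 therefore applies to $Y_i=\theta\ell(M_i)+d_n$ under $b$, and to $Y_i'=-(1-\theta)\ell(M_i)+d_n$ under $f$.

By the choice of $\theta$, the test rejects exactly when $\sum_iY_i>z_0^2/2$, and it accepts exactly when $\sum_iY_i'\ge z_1^2/2$. The two error probabilities are thus at most $\alpha+O(\eta^{2/3})$ and $\beta+O(\eta^{2/3})$.

**Step 5: Proof of (ii).** Put $V=\int b_*\ell^2$ and $\sigma=z_0+z_1$. Expand the identities
$$
\int b_*(e^\ell-1)=0,\qquad d_n=\int b_*\big(1-\theta+\theta e^\ell-e^{\theta\ell}\big)
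$$
to second order in $\ell$. Up to factors $1+O(\eta)$, they give $\int b_*\ell=-V/2$ and $d_n=\theta(1-\theta)V/2$. It follows that $\int f_*\ell=(1+O(\eta))V/2$ and $nV=\sigma^2+O(\eta)$.

So $\sum_i\ell(M_i)$ has mean $-\sigma^2/2+O(\eta)$ under $b_*$ and $\sigma^2/2+O(\eta)$ under $f_*$. Its variance is $\sigma^2+O(\eta)$ under both. By the Berry–Esseen theorem,
$$
\mathbb E_{b_*}\Psi=\alpha+O(\eta),\qquad \mathbb E_{f_*}\Psi=1-\beta+O(\eta).
$$
For any test $\Psi'$ of level $\alpha$, the Neyman–Pearson inequality gives
$$
\mathbb E_{f_*}\Psi'\le\mathbb E_{f_*}\Psi+e^{(z_0^2-z_1^2)/2}\big(\alpha-\mathbb E_{b_*}\Psi\big)\le1-\beta+O(\eta).
$$

**Step 6: Proof of (iii).** Fix $\varepsilon\in(0,1)$ and multiply both $z_0$ and $z_1$ by $\sqrt{1\pm\varepsilon}$. This leaves $\theta$ and $d$ unchanged, and gives solutions $r_n^\pm$ of $d(r_n^\pm)=(1\pm\varepsilon)d_n$. Since $d(r)/r$ is nondecreasing,
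$$
r_n^+\le(1+\varepsilon)r_n,\qquad r_n^-\ge(1-\varepsilon)r_n .
$$
For large $n$, part (i) gives a test whose errors on $\mathcal B$ and $\mathcal F(r_n^+)$ are below $\alpha$ and $\beta$. Part (ii) shows that every test of level $\alpha$ has power below $1-\beta$ somewhere on $\mathcal F(r_n^-)$. Hence $r_n^-\le r_n^*(\mathcal B)\le r_n^+$. Letting $\varepsilon\downarrow0$ completes the proof. ∎
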